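# How Much Precision Can $N$ Buy? Sharp Rates for Heterogeneous Responses in Nonlinear Micro Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

A correctly specified linear panel vector autoregression (VAR) estimates heterogeneous responses to an aggregate shock at rate $(NT)^{-1/2}$, while the panel local projection (LP) attains $T^{-1/2}$. We find the best rate available to any estimator when the economy is nonlinear. Suppose propagation depends on an unobserved $d$-dimensional aggregate state, driven by the shock through an unknown $r$-smooth law of motion. Then the effective sample size is $T\min\{N,\,T,\,T^{2r/(d+1)}\}$, up to a factor $T^{o(1)}$. A large cross section can therefore improve the rate from $T^{-1/2}$ to $T^{-1}$, but no finite amount of smoothness takes it further. A model-assisted panel LP attains the bound, and its confidence interval stays valid when the assisting model is wrong. For $N\le T^{1-\epsilon}$, robust inference attains the panel VAR's rate whenever the VAR is correct. For $N\ge T^{1+\epsilon}$, no robust procedure does, and no specification test can justify the VAR's interval.

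## 1 Introduction

Administrative panels follow very many firms through a few hundred realizations of an aggregate shock. Ablay, Xu and Wang (2026), henceforth AXW, ask when the cross section improves estimates of heterogeneous responses. They show that a correctly specified panel VAR has effective sample size $NT$, while the panel LP has effective sample size $T$ at positive horizons. They propose a Hausman-type test to choose between the two.

Their comparison covers two estimators, in models with constant linear propagation. The economies that motivate these regressions, such as that of Ottonello and Winberry (2020), are nonlinear. Their propagation depends on aggregate conditions that the shock itself moves. AXW leave this case open and note that it calls for a law of motion for the aggregate state. This paper determines how much precision $N$ can buy there, for any estimator.

Our first result is the minimax rate, summarized in Table 1. The aggregate state need not be observed, and its dimension and law of motion need not be known. The cross section delivers the full $(NT)^{-1/2}$ rate until $N$ reaches about $T^{\min\{1,\,2r/(d+1)\}}$, and further units do not improve the exponent. The ceiling at $N\approx T$ comes from persistence. A persistent state has values that a sample of length $T$ is unlikely to visit, and the cross sections at other dates say nothing about behavior there.

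**Table 1. Convergence rates for the heterogeneous response**

| Economy | Estimator | Rate |
|---|---|---|
| Linear panel VAR | Panel LP (AXW) | $T^{-1/2}$ |
| Linear panel VAR | Panel VAR (AXW) | $(NT)^{-1/2}$ |
| Latent aggregate state, $2r\ge d+1$ | Best possible | $(NT)^{-1/2}+T^{-1}$ |
| Latent aggregate state, $2r<d+1$ | Best possible | $(NT)^{-1/2}+T^{-1/2-r/(d+1)}$ |
| Latent aggregate state, $d$ unrestricted | Best possible | $T^{-1/2}$ |
| Smooth nonlinear micro dynamics with feedback | Best possible | $(NT)^{-1/2}+T^{-1}$ |

*In the last four rows, terms not involving $N$ are stated up to factors $T^{o(1)}$.*

Our second result is an estimator that attains these rates. It fits a working model to the cross-sectional moments that enter the LP. It then subtracts the sampling error that the model predicts for the realized shocks. A wrong working model adds variance, which the residuals reveal. One confidence interval is therefore valid over all bounded economies with fading memory, while its length adapts to Table 1.

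Third, we locate the trade-off between robustness and efficiency. In terms of rates, it is absent when $N\le T^{1-\epsilon}$ and unavoidable when $N\ge T^{1+\epsilon}$. In the second regime, there are smooth economies that no test can distinguish from a panel VAR and in which the VAR interval has coverage tending to zero.

Three lines of earlier work are closest. The first studies panels with aggregate shocks. Hahn, Kuersteiner and Mazzocco (2020) explain why a long time series is needed, and Almuzara and Sancibrián (2024) give uniformly valid inference for panel LPs. David et al. (2026) give conditions for a causal reading of state-dependent LPs. Lin and Ding (2025) study design-based regression in time-series experiments. Our addition is a bound on all estimators, together with one that attains it.

The second line supplies our tools. The estimator applies the difference estimator of Cassel, Särndal and Wretman (1976), known in simulation as a control variate. The exponent $-1/2-r/D$ for integration in $D$ dimensions, and the argument from unvisited cells, are due to Bakhvalov (1959). Blanchet et al. (2023) extend that rate to vanishing noise. Their design is observed, independent and uniform, and has no floor at $T^{-1}$. Ours is latent, is generated by an unknown recursion, and may have a singular law. Lemma A.2 is a dependent-data version of the low-noise bound of Srebro, Sridharan and Tewari (2010).

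The third line concerns robust inference. Montiel Olea et al. (2026) show that time-series VAR intervals are fragile under misspecification that is hard to detect. Guggenberger (2010) studies size distortions from Hausman pretests. Our rare-state construction is a form of the peso problem (Krasker, 1980).

*Outline.* Section 2 explains the rates in a scalar model. Section 3 introduces the estimator. Section 4 gives the minimax rates, Section 5 treats specification tests, and Section 6 concludes. Formal assumptions and proofs are in the appendices.

## 2 A scalar example

This section is informal. Add a persistent aggregate state to the scalar model of AXW:

$$
y_{it}=a_ty_{i,t-1}+u_{it},\qquad a_t=\phi_0+\phi_1\varepsilon_t+\zeta(\pi_{t-1},\varepsilon_t),\qquad \pi_t=\rho\pi_{t-1}+(1-\rho)\varepsilon_t. \tag{1}
$$

When $\zeta=0$, this is a panel VAR with response coefficient $\phi_1\phi_0^h$ at horizon $h$.

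### 2.1 What the cross section reveals

At each date, the cross-sectional covariances equal a function of the shock history plus an error of order $N^{-1/2}$. The LP estimand depends on the mean of that function. The panel LP replaces the mean by a time average, at a cost of $T^{-1/2}$.

The shock history is observed, so the function can be learned. If it is learned with error $\delta$, the fitted part can be integrated directly and only the residual must be averaged. The error becomes $T^{-1/2}(N^{-1/2}+\delta)$. Because the observations are nearly noiseless, $\delta$ can be close to $T^{-1/2}$ even in nonparametric classes.

### 2.2 What it cannot reveal

Let the shocks have a density on $[-1,1]$. For $\pi_t$ to come within $\eta$ of one, a long run of shocks must be near one. This has probability about $\exp\{-c\log^2(1/\eta)\}$. The sample therefore misses an interval of states of width $\exp(-C\sqrt{\log T})$, which exceeds every negative power of $T$.

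A smooth $\zeta$ supported on that interval can have height $T^{-o(1)}$. It leaves the data essentially unchanged and moves the population response by $T^{-1-o(1)}$.

## 3 A model-assisted panel LP

### 3.1 A nonlinear dynamic panel

We observe $y_{it}\in\mathbb R^m$ and a scalar shock $\varepsilon_t$ for $i\le N$ and $t\le T=2n$. The shocks are iid with a mean-zero law $\nu$. Outcomes follow

$$
y_{it}=\lambda_t+F_i(\omega_{it},\omega_{i,t-1},\ldots),\qquad \omega_{it}=(\varepsilon_t,f_t,u_{it}). \tag{2}
$$

Here $\lambda_t$ is an arbitrary time effect, $f_t$ collects unobserved aggregate innovations, and $u_{it}$ is idiosyncratic. Permanent heterogeneity is fixed and enters through $F_i$. Assumption A.1 requires boundedness, geometrically fading memory and cross-sectional dispersion, with constants $L,\rho,\sigma_0$. It imposes no smoothness or Markov structure. Let $\mathcal P$ be the class of economies satisfying it.

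Fix $h\ge0$. Write $\widetilde y_{it}$ for the deviation from the date-$t$ cross-sectional mean, and set $W_t=(S_t,Z_t)$, where

$$
S_t=\frac1{N-1}\sum_i\widetilde y_{i,t-h-1}\widetilde y_{i,t-h-1}',\qquad
Z_t=\frac{\varepsilon_{t-h}}{N-1}\sum_i\widetilde y_{i,t-h-1}\widetilde y_{1,it}.
$$

For a mean-zero law $\mu$ with variance $\sigma_\mu^2$, let $\mathbb E_\mu$ denote expectation when the shocks are iid $\mu$ and the $F_i$ are unchanged. Define

$$
\vartheta(\mu)=\mathbb E_\mu W_t,\qquad b(S,Z,\sigma^2)=(\sigma^2S)^{-1}Z,\qquad \beta_h(\mu)=b(\vartheta(\mu),\sigma_\mu^2). \tag{3}
$$

The shock is independent of the past, so unit effects and lag controls do not alter the population LP coefficient. Thus $\beta_h(\nu)$ is the panel LP estimand for the sampled units. In AXW's linear model and in both of their misspecified alternatives, $\beta_h(\mu)$ equals their response coefficient for every such $\mu$.

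In a nonlinear economy, the response depends on the shock law. If $a_t=\phi_0+\phi_1\varepsilon_t+\phi_2\varepsilon_t^2$, for example, then $\beta_0(\mu)=\phi_1+\phi_2\mathbb E_\mu\varepsilon_t^3/\sigma_\mu^2$. A cross section cannot improve the estimate of this third moment, so the response must be reported at a stated reference law $\bar\nu$. All results hold for both of the following choices.

- If $\nu$ is known, take $\bar\nu=\nu$.
- If only its zero mean is known, take the empirical law reweighted to have mean zero. It puts mass $n^{-1}\{1-\bar\varepsilon(\varepsilon_t-\bar\varepsilon)/\widehat\sigma^2\}$ on $\varepsilon_t$ for $n<t\le T$, where $\bar\varepsilon$ and $\widehat\sigma^2$ are the empirical mean and variance of these $n$ shocks. If this is not a probability law with variance at least $\sigma_0^2$, use the uniform law on $\{-1,1\}$.

### 3.2 The estimator

A *working model* $\mathcal G_j$ is a set of bounded, fading-memory functions $\gamma$ that predict $W_t$ from the shock history (Assumption A.2). A dynamic model supplies such functions when it is simulated along a given shock path. The researcher lists at most $T$ working models.

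Let $\mathcal N_j(\delta)$ be the smallest size of a $\delta$-net of $\mathcal G_j$ in the uniform norm. Let $\mathcal A$ be generated by the full aggregate path $(\varepsilon_t,f_t)_{t\in\mathbb Z}$. The complexity and the misspecification of $\mathcal G_j$ are

$$
\Delta_j=\frac1T+\sup_{\delta>0}\delta^2\min\Big\{1,\frac{\log\mathcal N_j(\delta)}T\Big\},\qquad
\kappa_j^2=\inf_{\gamma\in\mathcal G_j}\mathbb E\big|\mathbb E[W_t\mid\mathcal A]-\gamma(\varepsilon_t,\varepsilon_{t-1},\ldots)\big|^2 .
$$

Heterogeneous effects of the unobserved shocks $f_t$ are part of $\kappa_j$.

Put $\ell=\lceil\log^2T\rceil$, $M=\lfloor(n-\ell)/\ell^2\rfloor$ and $n_0=M\ell^2$. The fitting dates are $I_1=\{\ell+1,\ldots,\ell+n_0\}$, and the evaluation dates are $I_2=n+I_1$. Write $\gamma_t=\gamma(\varepsilon_t,\ldots,\varepsilon_{t-\ell+1},0,0,\ldots)$. Choose $\widehat\jmath$ and $\widehat\gamma\in\mathcal G_{\widehat\jmath}$ to minimize, to within $1/T$,

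$$
\frac1{n_0}\sum_{t\in I_1}|W_t-\gamma_t|^2+3\ell^3\Delta_j . \tag{4}
$$

The estimator is

$$
\widehat\vartheta=\frac1{n_0}\sum_{t\in I_2}(W_t-\widehat\gamma_t)+\mathbb E_{\bar\nu}\widehat\gamma_t,\qquad
\widehat\beta_h=b(\Pi\widehat\vartheta,\sigma_{\bar\nu}^2). \tag{5}
$$

The expectation in (5) holds $\widehat\gamma$ fixed. The map $\Pi$ projects onto the convex set $\Theta=\{(S,Z):|(S,Z)|\le4L^2,\ S\succeq(2L)^{-1}I\}$.

**Theorem 1 (Risk of the model-assisted panel LP).** *Let Assumptions A.1 and A.2 hold. There are constants $C$ and $T_0$, depending only on $(L,\rho,\sigma_0,m,h)$, such that for all $N\ge2$ and $T\ge T_0$,*

$$
\mathbb E|\widehat\beta_h-\beta_h(\bar\nu)|^2\le C\,\mathfrak r_{NT}^2,\qquad
\mathfrak r_{NT}^2=\frac1T\min\Big\{1,\ \frac1N+\min_j\big(\ell\kappa_j^2+\ell^8\Delta_j\big)\Big\}.
$$

Appendix A.4 contains the proof. The rate is never slower than $T^{-1/2}$, and the term $1/(NT)$ carries no logarithm. The parameters of a working model need not be identified, because only its predictions enter (5).

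### 3.3 Confidence intervals

Fix a difference of states $w=y-y'$. Divide $I_2$ into $M$ consecutive blocks of length $\ell^2$. Let $B_1,\ldots,B_M$ be the block means of $W_t-\widehat\gamma_t$, with average $\bar B$. Let $\widehat\nabla$ be the gradient of $w'b(\cdot,\sigma_{\bar\nu}^2)$ at $\Pi\widehat\vartheta$. With $z_{1-\alpha/2}$ the standard normal quantile, define

$$
\widehat{\rm se}^2=\frac1{M^2}\sum_{k=1}^M\{\widehat\nabla'(B_k-\bar B)\}^2,\qquad
\mathrm{CI}=w'\widehat\beta_h\pm\Big(z_{1-\alpha/2}\,\widehat{\rm se}+\frac{\ell^4}T\Big).
$$

**Theorem 2 (Uniform coverage and adaptive length).** *Under Assumptions A.1 and A.2,*

$$
\liminf_{T\to\infty}\ \inf_{N\ge2}\ \inf_{P\in\mathcal P}\ P\{w'\beta_h(\bar\nu)\in\mathrm{CI}\}\ge1-\alpha .
$$

*The expected length is at most $C\,\mathfrak r_{NT}$, where $C$ may also depend on $w$ and $\alpha$.*

Appendix A.4 contains the proof. Coverage does not require any working model to be correct. It also does not require the minimization in (4) to succeed.

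## 4 Minimax rates

For a class $\mathcal Q$ of economies with a common shock law, define

$$
\mathcal R(\mathcal Q)=\inf_{\widetilde\beta}\ \sup_{P\in\mathcal Q}\ \mathbb E_P|\widetilde\beta-\beta_h(\bar\nu)|^2 .
$$

The infimum is over all estimators that use the full panel, the shocks and $\nu$.

### 4.1 State-dependent propagation

Let $\mathcal P(d,r)$, with $d,r\ge1$, consist of the economies

$$
\pi_t=\Phi(\pi_{t-1},\varepsilon_t),\qquad
x_{it}=\alpha_i+A(\pi_{t-1},\varepsilon_t)x_{i,t-1}+u_{it},\qquad
y_{it}=\lambda_t+Hx_{it}. \tag{6}
$$

Both $\pi_t\in[-1,1]^d$ and $x_{it}\in\mathbb R^{m^*}$ are unobserved, and $m^*\ge m$ is fixed. The maps $\Phi$ and $A$ are unknown, stable and $r$-smooth (Assumption B.1).

The class allows omitted variables, measurement error, and exposure through unobserved states. After stacking lags, it includes AXW's linear VAR and both of their alternatives, provided the variables are bounded and the stacked transition is a contraction in some basis.

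**Theorem 3 (Minimax rate under state-dependent propagation).** *Let Assumptions B.1 and B.3 hold. There are $c,C>0$ such that, for all large $T$ and $2\le N\le e^T$,*

$$
c\Big\{\frac1{NT}+\frac{e^{-C\sqrt{\log T}}}{T^2}+T^{-1-\frac{2r}{d+1}}\Big\}
\le\mathcal R(\mathcal P(d,r))\le
C\Big\{\frac1{NT}+(\log T)^{16}\Big(\frac1{T^2}+T^{-1-\frac{2r}{d+1}}\Big)\Big\}.
$$

*A single estimator of the form (5) attains the upper bound for all $d$ and all rational $r$, without Assumption B.3 and for every $N\ge2$. The lower bound holds even if $\pi_t$ is observed and $\Phi$ is known.*

Appendix B.4 contains the proof. Knowing the aggregate state and its law of motion therefore does not improve the exponent. For a scalar state, Lipschitz continuity already gives the rate $(NT)^{-1/2}+T^{-1+o(1)}$. The condition $N\le e^T$ keeps the first cross section from revealing remote presample history.

**Corollary 1 (Unrestricted aggregate dimension).** *Under the same assumptions, for every $r\ge1$,*
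$$\mathcal R\Big(\bigcup_d\mathcal P(d,r)\Big)=T^{-1+o(1)}\quad\text{uniformly in }2\le N\le e^T .$$

Without a bound on aggregate complexity, the panel LP's exponent is thus optimal among all estimators. This holds even when the observed shock is the only aggregate shock.

### 4.2 Nonlinear micro dynamics with feedback

A finite-dimensional $\pi_t$ corresponds to the approximate aggregation of Krusell and Smith (1998). The fast rate is also available when the aggregate state is the whole cross-sectional distribution. Let $\mathcal M(r)$ consist of the economies

$$
x_{it}=\Gamma(x_{i,t-1},\bar x_{t-1},\varepsilon_t,u_{it}),\qquad \bar x_t=\mathbb E[x_{it}\mid\mathcal A], \tag{7}
$$

in which $y_{it}-\lambda_t$ is the first $m$ coordinates of $x_{it}\in[-1,1]^{m^*}$. The map $\Gamma$ is unknown, stable and $r$-smooth (Assumption B.2).

**Theorem 4 (Minimax rate with feedback).** *Let Assumptions B.2 and B.3 hold, with $m^*>m$ and $r\ge(3m^*+1)/2$. There are $c,C>0$ such that, for all large $T$ and $2\le N\le e^T$,*

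$$
c\Big\{\frac1{NT}+\frac{e^{-C\sqrt{\log T}}}{T^2}\Big\}\le\mathcal R(\mathcal M(r))\le C\Big\{\frac1{NT}+\frac{(\log T)^{16}}{T^2}\Big\}.
$$

Appendix B.4 contains the proof.

## 5 Specification tests and the price of robustness

The preceding bounds concern the worst case. One might still hope to obtain the $(NT)^{-1/2}$ rate when the linear VAR is true, by testing it first. Let $P_0$ be the scalar panel VAR

$$
y_{it}=(\phi_0+\phi_1\varepsilon_t)y_{i,t-1}+(1-\rho)u_{it},\qquad 0\le\phi_1<\phi_0,\quad \phi_0+\phi_1<\rho, \tag{8}
$$

where the $u_{it}$ are iid with density $p_0(u)=\tfrac{15}{16}(1-u^2)^2$ on $[-1,1]$.

**Theorem 5 (Limits of inference at the panel VAR).** *Let Assumption B.3 hold, with $m=1$, $r\ge1$, $\alpha<1/2$ and $2\le N\le e^T$.*

*(a) Any interval for $\beta_h(\bar\nu)$ with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P(1,r)$ has, under $P_0$ and for large $T$, expected length at least*
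$$c\big\{(NT)^{-1/2}+T^{-1}e^{-C\sqrt{\log T}}\big\}.$$

*(b) Suppose $N\ge T^{1+\epsilon}$ for some $\epsilon>0$. There are $P_T\in\mathcal P(1,r)$ whose transition coefficients converge in $C^r$ to that of $P_0$, with two properties. The rejection probabilities of any test under $P_T$ and $P_0$ differ by $o(1)$. Any interval whose endpoints are within $O_p((NT)^{-1/2})$ of the truth under $P_0$ has coverage tending to zero under $P_T$.*

Appendix B.4 contains the proof. Part (b) applies to the panel VAR interval, including in AXW's regime $N=o(T^2)$. Their test has power against fixed alternatives. Once $N\ge T^{1+\epsilon}$, however, passing that test or any other does not establish the VAR's precision.

Theorem 2 gives the converse. Include the working model for $\mathcal P(1,1)$ in the list. The resulting interval is valid over all of $\mathcal P$, and its expected length under $P_0$ is
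$$O\{(NT)^{-1/2}+T^{-1}\log^8T\}.$$
It has the VAR's rate when $N\le T/\log^{16}T$. For larger $N$, it matches part (a) up to $T^{o(1)}$.

## 6 Conclusion

The results give three answers about the value of a large cross section.

1. The panel LP's $T^{-1/2}$ rate can be improved without a parametric model. If the observed shock drives the cross-sectional moments through smooth dynamics of moderate dimension, the rate $(NT)^{-1/2}+T^{-1+o(1)}$ is attainable.

2. The improvement has a ceiling. With a $d$-dimensional aggregate state, units beyond about $T^{\min\{1,\,2r/(d+1)\}}$ do not improve the exponent.

3. The trade-off between robustness and efficiency begins at $N\approx T$. Beyond that point, the VAR's extra precision rests on extrapolation to aggregate states that the sample has not visited.

The analysis assumes bounded variables and geometric forgetting. The exponents are sharp, but the subpolynomial factors are not, and the logarithmic tuning was chosen for the proofs rather than for finite samples. Efficient computation of (4) over latent-state models remains open.

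## Appendix A. Results for the model-assisted panel LP

### A.1 Assumptions

Fix $L\ge1$, $\rho\in(0,1)$ and $\sigma_0>0$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. We regard $W_t$ as a point of the Euclidean space of pairs $(S,Z)$ with $S$ symmetric.

**Assumption A.1 (Sampling, memory and dispersion).**

(a) The $\varepsilon_t$ are iid on $[-1,1]$, with mean zero and variance at least $2\sigma_0^2$. The sequences $(\varepsilon_t),(f_t),(u_{1t}),\ldots,(u_{Nt})$ are mutually independent, and each is iid over $t\in\mathbb Z$.

(b) $|F_i|\le L$. For each $k\ge1$ there is a function $F_i^{[k]}$ of the first $k$ arguments, bounded by $L$, with $\mathbb E|F_i-F_i^{[k]}|^2\le L^2\rho^{2k}$.

(c) $\mathbb ES_t\succeq L^{-1}I$.

In (b) and (c), the expectations are over $(f,u)$, and the bounds hold for every fixed shock path in $[-1,1]$.

**Assumption A.2 (Working models).** There are at most $T$ classes $\mathcal G_j$. Each is a totally bounded set of measurable functions of $e=(e_0,e_1,\ldots)\in[-1,1]^{\mathbb N}$. Every member satisfies $|\gamma|\le L$, and $|\gamma(e)-\gamma(e')|\le L\rho^k$ whenever the first $k$ coordinates of $e$ and $e'$ agree.

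Restricting (4) to countable dense subsets gives a measurable $\widehat\gamma$.

### A.2 Notation

Constants $c,C$ may change between lines and do not depend on $N$, $T$ or the economy. Throughout, $T$ is large. For a vector, $\operatorname{Var}$ is the trace of the covariance matrix, and $\|X\|_2^2=\mathbb E|X|^2$.

For $k\ge h+2$, let $W_t^{[k]}$ be $W_t$ computed with $F_i^{[k-h-1]}$ in place of $F_i$. It depends only on innovations dated $t-k+1,\ldots,t$. Put

$$
G_t^{[k]}=\mathbb E[W_t^{[k]}\mid\mathcal A],\qquad \xi_t^{[k]}=W_t^{[k]}-G_t^{[k]} .
$$

A star denotes the case $k=\ell$. For fixed $\gamma$, define

$$
D(\gamma)=\mathbb E|G_t^*-\gamma_t|^2,\qquad D_n(\gamma)=\frac1{n_0}\sum_{t\in I_1}|G_t^*-\gamma_t|^2,\qquad \langle X,Y\rangle=\frac1{n_0}\sum_{t\in I_1}X_t'Y_t .
$$

### A.3 Lemmas

**Lemma A.1 (Truncation and micro noise).**

*(a) $|W_t|,|W_t^{[k]}|\le3L^2$, and $\|W_t-W_t^{[k]}\|_2\le C\rho^k$ for every fixed shock path.*

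*(b) $\|\xi_t^*\|_2^2\le C/N$. For $\mathcal A$-measurable vectors $a_t$,*
$$\mathbb E\Big[\exp\Big(\sum_{t\in I_1}a_t'\xi_t^*\Big)\,\Big|\,\mathcal A\Big]\le\exp\Big(\frac{C\ell}N\sum_{t\in I_1}|a_t|^2\Big).$$

*(c) The mean of $W_t^*$ over $k$ consecutive dates has variance at most $C/k$. For fixed $\gamma$, the mean of $W_t^*-\gamma_t$ has variance at most $(C/k)\min\{1,N^{-1}+\ell D(\gamma)\}$.*

**Lemma A.2 (From sample fit to population fit).** *With probability at least $1-C/T$, all $j$ and all $\gamma\in\mathcal G_j$ satisfy $D(\gamma)\le C\{D_n(\gamma)+\ell^2\Delta_j\}$.*

**Lemma A.3 (The fitted model).** $\mathbb ED(\widehat\gamma)\le C\{(N\ell)^{-1}+\min_j(\kappa_j^2+\ell^3\Delta_j)\}$.

**Lemma A.4 (The reference law).** *Let $R_t$ be a fixed scalar function, bounded by $C$, of the innovations dated $t-\ell+1,\ldots,t$. Let $\bar R$ be its mean over $I_2$. There is a function $\psi$ with $|\psi|\le C\ell$ and $\mathbb E\psi(\varepsilon_t)=0$ such that $\Psi=n^{-1}\sum_{t=n+1}^T\psi(\varepsilon_t)$ satisfies*

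$$
\|\mathbb E_{\bar\nu}R_t-\mathbb E_\nu R_t-\Psi\|_2\le C\ell^3/T,\qquad
\operatorname{Var}(\bar R-\Psi)+\operatorname{Var}\Psi=\operatorname{Var}\bar R .
$$

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The function $\widehat\gamma$ is determined by innovations dated $n$ or earlier. For fixed $\gamma$, the variables $W_t^*$ and $\gamma_t$, $t\in I_2$, and the law $\bar\nu$ depend only on later innovations.

Condition on $\widehat\gamma$ and apply Lemma A.4 to each coordinate of $R_t=W_t^*-\widehat\gamma_t$. Lemma A.1(a) controls truncation under both $\nu$ and $\bar\nu$. This gives

$$
\widehat\vartheta-\vartheta(\bar\nu)=\bar R-\mathbb E_\nu R_t-\Psi+\mathrm{rem},\qquad\|\mathrm{rem}\|_2\le C\ell^3/T. \tag{A.1}
$$

The variance identity in Lemma A.4 and Lemma A.1(c) imply

$$
\mathbb E|\widehat\vartheta-\vartheta(\bar\nu)|^2\le\frac CT\min\{1,N^{-1}+\ell\,\mathbb ED(\widehat\gamma)\}+\frac{C\ell^6}{T^2}.
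$$

By Lemma A.3 and $\Delta_j\ge1/T$, this is at most $C\mathfrak r_{NT}^2$. Finally, $\vartheta(\bar\nu)\in\Theta$, the projection $\Pi$ is nonexpansive, and $b$ is Lipschitz on $\Theta\times[\sigma_0^2,1]$. ∎

*Proof of Theorem 2.* Replacing $W_t$ by $W_t^*$ on $I_2$ changes $\widehat\beta_h$ and $\widehat{\rm se}$ by at most $C\rho^\ell=o(1/T)$ in $L^2$. We make this replacement.

*Length.* The gradient is bounded, so
$$\mathbb E[\widehat{\rm se}^2\mid\widehat\gamma]\le C\operatorname{Var}(B_1\mid\widehat\gamma)/M .$$
Lemmas A.1(c) and A.3 give $\mathbb E\,\widehat{\rm se}^2\le C\mathfrak r_{NT}^2$. Also $\ell^4/T\le C\mathfrak r_{NT}$.

*Linearization.* By independence, it suffices to prove coverage along an arbitrary sequence of sample sizes, economies and deterministic functions $\widehat\gamma$.

Lemma A.4, applied to $W_t^*$ and to $\varepsilon_t^2$, shows that $\vartheta(\bar\nu)-\vartheta(\nu)$ and $\sigma_{\bar\nu}^2-\sigma_\nu^2$ are $O_p(T^{-1/2})$. By (A.1), so is $\widehat\vartheta-\vartheta(\bar\nu)$. The point $\vartheta(\nu)$ lies at distance at least $1/(2L)$ from the boundary of $\Theta$, so $\Pi$ is inactive with probability tending to one.

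Let $\nabla$ be the gradient of $w'b(\cdot,\sigma_\nu^2)$ at $\vartheta(\nu)$. Then $\widehat\nabla-\nabla=O_p(T^{-1/2})$. Apply Lemma A.4 to the scalar $R_t=\nabla'(W_t^*-\widehat\gamma_t)$. A Taylor expansion gives

$$
w'\{\widehat\beta_h-\beta_h(\bar\nu)\}=X+O_p(\ell^3/T),\qquad X=\bar R-\mathbb ER_t-\Psi,
$$

where $s^2:=\operatorname{Var}X\le\operatorname{Var}\bar R$. Along subsequences with $s\le\ell^3/T$, the term $\ell^4/T$ in the interval makes coverage tend to one. So assume $s>\ell^3/T$.

*Normal limit.* We use Janson (2021, Theorem 1.4) in the following special case. A sum of centered $\ell$-dependent variables, each bounded by $K$, is asymptotically standard normal after division by its standard deviation $s$, provided $\ell K/s\to0$. The variable $X$ is such a sum with $K=C\ell/T$. Hence $X/s\Rightarrow N(0,1)$.

*Standard error.* Let $V(k)$ be the variance of a sum of $k$ consecutive $R_t$. For $k\ge\ell$,
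$$V(k)=V(\ell)+(k-\ell)\Lambda,$$
where $\Lambda\ge0$ is the long-run variance. Thus $V(n_0)\le n_0V(\ell^2)/(\ell^2-\ell)$. With $v=\operatorname{Var}(\nabla'B_1)$, this gives

$$
s^2\le\frac{v}{M(1-1/\ell)} .
$$

In particular, $Mv\ge cM^2s^2\ge c\ell^2\to\infty$.

The block means are bounded and 1-dependent. Hence $\widehat v=M^{-1}\sum_k\{\nabla'(B_k-\bar B)\}^2$ satisfies
$$\mathbb E|\widehat v-v|\le C(v/M)^{1/2}+3v/M,$$
and $\widehat v/v\to1$ in probability. Moreover,
$$|\widehat{\rm se}-(\widehat v/M)^{1/2}|\le C|\widehat\nabla-\nabla|M^{-1/2}=O_p(\ell/T).$$
Therefore $\widehat{\rm se}\ge s\{1-o_p(1)\}-O_p(\ell/T)$. All remainders are $o_p(\ell^4/T)$, and coverage follows from the normal limit. ∎

### A.5 Proofs of the lemmas

*Proof of Lemma A.1.* A sample covariance is the average, over pairs of units, of half the product of their differences. Time effects cancel in these differences. Thus $W_t$ is an average over pairs of kernels bounded by $3L^2$. Truncation at $k$ changes each kernel by at most $C\rho^k$ in $L^2$. This proves (a).

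Given $\mathcal A$, kernels of disjoint pairs are independent, and a fraction at most $C/N$ of the pairs of pairs overlap. Hence

$$
\|\xi_t^*\|_2\le CN^{-1/2},\qquad\|\xi_t^*-\xi_t^{[k]}\|_2\le C\rho^kN^{-1/2}\quad(h+2\le k\le\ell). \tag{A.2}
$$

If a function $Y$ of independent inputs changes by at most $c_i$ when input $i$ changes, then $\mathbb Ee^{Y-\mathbb EY}\le\exp(\sum_ic_i^2/8)$ (McDiarmid, 1989). Changing one unit's innovations moves $W_t^*$ by at most $C/N$. So $\mathbb E[e^{a'\xi_t^*}\mid\mathcal A]\le e^{C|a|^2/N}$.

The $\xi_t^*$ in one residue class of dates modulo $\ell$ are conditionally independent. Hölder's inequality over the $\ell$ classes proves (b).

For (c), let $Y_t$ be $W_t^*$, $\gamma_t$ or $\sqrt N\xi_t^*$. By (a), Assumption A.2 and (A.2), $Y_t$ is within $C\rho^j$ in $L^2$ of a function of the last $j$ innovations. That function is independent of $Y_{t-j}$. The autocovariances are therefore at most $C\rho^j$, and a mean of $k$ terms has variance at most $C/k$.

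Finally, $W_t^*-\gamma_t=\xi_t^*+(G_t^*-\gamma_t)$. The second term has zero autocovariance at lags $\ell$ and beyond, so its mean has variance at most $2\ell D(\gamma)/k$. ∎

*Proof of Lemma A.2.* If $Y$ is binomial $(k,p)$, Chernoff's bound gives $P(Y\le kp/2)\le e^{-kp/8}$. Considering $p\le8x/k$ and $p>8x/k$ separately, we obtain

$$
P\{p>2Y/k+8x/k\}\le e^{-x}. \tag{A.3}
$$

Put $X_\gamma=|G_t^*-\gamma_t|\le4L^2$. Let $\delta$ range over the $O(\log T)$ powers of two in $[T^{-1/2},4L^2]$. Within a residue class of $I_1$ modulo $\ell$, the variables $X_\gamma$ are iid.

Apply (A.3) to the event $\{X_{\gamma'}>2\delta\}$, with $k=n_0/\ell$ and $x=\log\mathcal N_j(\delta)+3\log T$. Do this for each residue class, each $j$, each $\delta$, and each $\gamma'$ in a minimal $\delta$-net of $\mathcal G_j$. The total failure probability is at most $C/T$.

On the remaining event, average over residue classes and approximate any $\gamma\in\mathcal G_j$ by its nearest net point. With $P_n$ the frequency over $I_1$,

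$$
P(X_\gamma>3\delta)\le2P_n(X_\gamma>\delta)+\min\Big\{1,\frac{C\ell\{\log\mathcal N_j(\delta)+\log T\}}T\Big\}.
$$

Multiply by $\delta^2$ and sum over $\delta$. The last term contributes at most $C\ell\log T\,\Delta_j$. For $0\le x\le4L^2$,

$$
x^2\le C\sum_\delta\delta^21\{x>3\delta\}+\frac CT,\qquad \sum_\delta\delta^21\{x>\delta\}\le2x^2 .
$$

These two inequalities give the claim. ∎

*Proof of Lemma A.3.* Fix $j$ and $\gamma\in\mathcal G_j$. Expanding (4) with $W_t^*=G_t^*+\xi_t^*$ gives

$$
D_n(\widehat\gamma)+3\ell^3\Delta_{\widehat\jmath}\le D_n(\gamma)+3\ell^3\Delta_j+2\langle\xi^*,G^*-\gamma\rangle+2\langle\xi^*,\widehat\gamma-G^*\rangle+Y_1. \tag{A.4}
$$

Here $Y_1=T^{-1}+Cn_0^{-1}\sum_{I_1}|W_t-W_t^*|$ has mean at most $C/T$. The first inner product has mean zero.

For each class, put $\delta_k=\ell\Delta_k^{1/2}$. The definition of $\Delta_k$ implies $\log\mathcal N_k(\delta_k)\le T/\ell^2$. The union of these nets thus has log-cardinality at most $2T/\ell^2$. Maximizing over the union, let

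$$
Y_2=\max_{\gamma'}\{2\langle\xi^*,\gamma'-G^*\rangle-D_n(\gamma')/4\}.
$$

Take $\tau=cNT/\ell$ with $c$ small. By Lemma A.1(b), each term $Y$ in this maximum satisfies $\mathbb E[e^{\tau Y}\mid\mathcal A]\le1$. Jensen's inequality then gives
$$\mathbb EY_2\le \frac{2T}{\tau\ell^2}\le \frac C{N\ell}.$$

Choose a net point $\gamma'$ within $\delta_{\widehat\jmath}$ of $\widehat\gamma$. Then $D_n(\gamma')\le2D_n(\widehat\gamma)+2\delta_{\widehat\jmath}^2$ and $2\langle\xi^*,\widehat\gamma-\gamma'\rangle\le\ell^{-1}\langle\xi^*,\xi^*\rangle+\ell\delta_{\widehat\jmath}^2$. Hence

$$
2\langle\xi^*,\widehat\gamma-G^*\rangle\le Y_2+\tfrac12D_n(\widehat\gamma)+\ell^{-1}\langle\xi^*,\xi^*\rangle+2\ell^3\Delta_{\widehat\jmath}.
$$

Substitute into (A.4) and take expectations:

$$
\mathbb E\big[\tfrac12D_n(\widehat\gamma)+\ell^3\Delta_{\widehat\jmath}\big]\le D(\gamma)+3\ell^3\Delta_j+\frac C{N\ell}+\frac CT .
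$$

By truncation, $\inf_{\gamma\in\mathcal G_j}D(\gamma)\le2\kappa_j^2+C/T$. Lemma A.2 and the boundedness of $D$ finish the proof. ∎

*Proof of Lemma A.4.* If $\bar\nu=\nu$, take $\psi=0$. Otherwise, let $q(e_0,\ldots,e_{\ell-1})$ be $R_t$ integrated over $(f,u)$, and let $\Sigma=\sum_{j<\ell}e_j$. With expectations under $\nu$, define

$$
q_1(x)=\sum_{j<\ell}\{\mathbb E[q\mid e_j=x]-\mathbb Eq\},\qquad c_q=\mathbb E[q\Sigma]=\mathbb E[\varepsilon_tq_1(\varepsilon_t)],\qquad\psi(x)=q_1(x)-\frac{c_qx}{\sigma_\nu^2}.
$$

The window of every $t\in I_2$ lies in $\{n+1,\ldots,T\}$, and $\psi(\varepsilon_t)$ is orthogonal to $\varepsilon_t$. Therefore
$$\operatorname{Cov}(\bar R,\Psi)=\mathbb E[q_1\psi]/n=\mathbb E\psi^2/n=\operatorname{Var}\Psi .$$
This is the variance identity.

For a bounded function $g$ of $\ell$ shocks, let $V[g]$ be its integral under the $\ell$-fold product of the unweighted empirical law. It differs from the corresponding U-statistic by at most $\ell^2\|g\|_\infty/n$.

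In the Hoeffding decomposition of that U-statistic (van der Vaart, 1998, Chapters 11–12), the components are orthogonal. The component of order $k$ has variance $\binom\ell k\binom nk^{-1}v_k\le(\ell/n)^kv_k$, where $\sum_{k\ge1}v_k$ is the variance of the symmetrized kernel. For $g=q$, the first-order component is $n^{-1}\sum_{t>n}q_1(\varepsilon_t)$. Hence

$$
\Big\|V[q]-\mathbb Eq-\frac1n\sum_{t>n}q_1(\varepsilon_t)\Big\|_2\le\frac{C\ell^2}n,\qquad\|V[q\Sigma]-c_q\|_2\le\frac{C\ell^{3/2}}{\sqrt n}. \tag{A.5}
$$

By Hoeffding's inequality, $|\bar\varepsilon|+|\widehat\sigma^2-\sigma_\nu^2|\le(\ell/n)^{1/2}$ outside an event of probability $Ce^{-c\ell}$. When this bound holds, the fallback law is not used. The density of $\bar\nu^{\otimes\ell}$ relative to the product empirical law is then

$$
\prod_{j<\ell}\Big\{1-\frac{\bar\varepsilon(e_j-\bar\varepsilon)}{\widehat\sigma^2}\Big\}=1-\frac{\bar\varepsilon\,\Sigma}{\sigma_\nu^2}+O(\ell^3/n).
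$$

So $\mathbb E_{\bar\nu}R_t=V[q]-\bar\varepsilon V[q\Sigma]/\sigma_\nu^2+O(\ell^3/n)$, and (A.5) gives the expansion. On the exceptional event the remainder is at most $C\ell$, which contributes $o(1/T)$ in $L^2$. ∎

## Appendix B. Minimax results

### B.1 Assumptions

For $r\ge1$, the $C^r$ norm on a cube bounds all derivatives of order less than $r$. It also bounds the Hölder constants, with exponent $r-\lceil r\rceil+1$, of the highest of these derivatives. We include in the norm the function's Lipschitz constant for the maximum norm. The symbol $\|\cdot\|$ denotes the spectral norm.

Throughout this appendix, Assumption A.1(a) holds and there is no $f_t$. Constants may depend on $m^*$, $d$, $r$ and, in the lower bounds, on $\nu$, $\phi_0$, $\phi_1$ and $\alpha$.

**Assumption B.1 (The class $\mathcal P(d,r)$).** In (6):

(a) $\Phi$ maps $[-1,1]^{d+1}$ into $[-1,1]^d$ and is $\rho$-Lipschitz in $\pi$ for the maximum norm. Also $\|A\|\le\rho$.

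(b) The entries of $A$ and $\Phi$ have $C^r$ norm at most $L$, and $|\alpha_i|,|u_{it}|,\|H\|\le L$.

(c) The $u_{it}$ are iid with mean zero and covariance $\Sigma_u$, where $H\Sigma_uH'\succeq L^{-1}I$.

**Assumption B.2 (The class $\mathcal M(r)$).** In (7), $\Gamma$ maps $[-1,1]^{3m^*+1}$ into $[-1,1]^{m^*}$. It is $\rho$-Lipschitz in $(x,\bar x)$ for the maximum norm, and its entries have $C^r$ norm at most $L$. The $m^*$ coordinates of $u_{it}$ are iid with density $p_0$. Assumption A.1(c) holds.

In both classes, the data follow the bounded stationary solution. The upper bound in Theorem 4 holds equally for any other fixed law of $u_{it}$ on the cube.

**Assumption B.3 (Lower bounds).** The law $\nu$ has a density on $[-1,1]$ that is bounded above and away from zero. The constant $L$ is sufficiently large, given $\rho$ and $m^*$.

### B.2 Notation

For a function $\zeta$ of the shock history, write $\zeta_t=\zeta(\varepsilon_t,\varepsilon_{t-1},\ldots)$. Let $P_\zeta$ be (8) with coefficient $a_t=\phi_0+\phi_1\varepsilon_t+\zeta_t$. We always have $|a_t|\le\rho$, so $|y_{it}|\le1$.

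If $m^*>1$, add independent white-noise coordinates with the law of $(1-\rho)u_{it}$. They do not affect the first coordinate of the target, which is

$$
\beta_\zeta(\mu)=\frac{\mathbb E_\mu[\varepsilon_0a_0\cdots a_hv_{-1}]}{\sigma_\mu^2\,\mathbb E_\mu v_{-1}},\qquad
v_t=\sigma_u^2\sum_{k\ge0}a_t^2\cdots a_{t-k+1}^2,\qquad\sigma_u^2=\frac{(1-\rho)^2}7. \tag{B.1}
$$

Empty products equal one.

Call $\zeta\ge0$ *admissible* if two conditions hold. First, it vanishes unless $e_0\ge1/2$. Second, for each $1\le j\le h$, it either vanishes unless $e_j\ge0$ or does not depend on $e_j$.

Let $\mathcal T=\{-C_0T,\ldots,T\}$, where the integer $C_0$ satisfies $\rho^{C_0}\le e^{-3}$.

Let $\mathcal E$ be the event that $\bar\nu(K)\ge c\,\mathrm{length}(K)$ for every interval $K\subset[-1,1]$ of length at least $T^{-2/3}$. It depends only on the observed shocks. For small $c$, $P(\mathcal E)\to1$. This is immediate if $\bar\nu=\nu$. Otherwise, apply Chernoff's bound to a grid of intervals of length about $T^{-2/3}/3$, and note that all weights exceed $1/(2n)$ with probability tending to one.

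### B.3 Lemmas

**Lemma B.1 (Working models).** *The economies in $\mathcal P(d,r)$ and $\mathcal M(r)$ satisfy Assumption A.1. For each class, the functions giving $\mathbb E[W_t\mid\mathcal A]$ form a working model satisfying Assumption A.2. In both assumptions, $(L,\rho)$ may be replaced by $(L',\sqrt\rho)$, with $L'$ independent of $d$, $r$ and $N$. The complexities are at most $C(T^{-1}+T^{-2r/D})$, with $D=d+1$ and $D=3m^*+1$ respectively.*

**Lemma B.2 (Sensitivity of the response).** *There are $c,\delta_0>0$ with the following property. If $\zeta$ is admissible and $\|\zeta\|_\infty,\|\zeta'\|_\infty\le\delta_0$, then*
$$\beta_{\zeta'+\zeta}(\mu)-\beta_{\zeta'}(\mu)\ge c\,\mathbb E_\mu\zeta_0$$
*for every mean-zero $\mu$ on $[-1,1]$ with $\sigma_\mu^2\ge\sigma_0^2$.*

**Lemma B.3 (Distance between panels).** *Given the entire shock path, the total variation distance $\mathrm{TV}$ between the panel laws under $P_\zeta$ and $P_{\zeta'}$ satisfies*

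$$
\mathrm{TV}^2\le CN\Big\{\sum_{t=1}^T(\zeta_t-\zeta_t')^2+\sum_{t\le0}\rho^{|t|}(\zeta_t-\zeta_t')^2\Big\}.
$$

*In particular, $\mathrm{TV}\le Ce^{-T}$ if $N\le e^T$ and $\zeta_t=\zeta'_t$ for all $t\in\mathcal T$.*

**Lemma B.4 (Two alternatives).** *Let $N\le e^T$.*

*(a) For each $\epsilon>0$, there is $\zeta$ with $\mathrm{TV}(P_\zeta,P_0)\le\epsilon$ and, on $\mathcal E$,*
$$\beta_\zeta(\bar\nu)-\phi_1\phi_0^h\ge c_\epsilon(NT)^{-1/2}.$$

*(b) There is $\zeta$ with $\mathrm{TV}(P_\zeta,P_0)\le C/\log T$ and, on $\mathcal E$,*
$$\beta_\zeta(\bar\nu)-\phi_1\phi_0^h\ge T^{-1}e^{-C\sqrt{\log T}}.$$

*The distances refer to the joint law of the panel and the entire shock path. In both cases, $\zeta_t$ is a function of $(\pi_{t-1},\varepsilon_t)$ whose $C^r$ norm tends to zero, with $\pi_t$ as in (1). For large $T$, both $P_0$ and $P_\zeta$ belong to $\mathcal P(d,r)$ for every $d\ge1$, and to $\mathcal M(r)$ if $m^*>m$.*

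### B.4 Proofs of Theorems 3–5 and Corollary 1

*Upper bounds in Theorems 3 and 4.* Apply Theorem 1 with the working model from Lemma B.1, for which $\kappa_j=0$. For a single adaptive estimator, enumerate the pairs $(d,r)$ with $r$ rational and use the first $T$ working models.

*The first two lower-bound terms.* Suppose the targets under $P_0$ and $P_\zeta$ differ by at least $g$ on $\mathcal E$. On that event, the two squared errors of any estimate sum to at least $g^2/2$. Integrating against the minimum of the two laws shows that the two risks sum to at least

$$
\tfrac12g^2\{P(\mathcal E)-\mathrm{TV}(P_\zeta,P_0)\}.
$$

Lemma B.4 now gives the terms $1/(NT)$ and $T^{-2}e^{-C\sqrt{\log T}}$. This completes the proof of Theorem 4.

*The third term in Theorem 3.* Take $\Phi(\pi,e)=(e,\rho\pi_1,\ldots,\rho\pi_{d-1})$. Then $(\pi_{t-1},\varepsilon_t)$ is an invertible linear function of $(\varepsilon_t,\ldots,\varepsilon_{t-d})$.

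Let $K$ be the least integer with $K^{d+1}\ge2|\mathcal T|$, and divide $[1/2,1]^{d+1}$ into $K^{d+1}$ equal cubes. In the interior of cube $k$, place a rescaled copy $\zeta^{(k)}(e_0,\ldots,e_d)$ of a fixed smooth nonnegative bump. Let it equal its maximum $c_1K^{-r}$ on the concentric cube of half the side length. Each $\zeta^{(k)}$ is admissible.

For $\tau\in\{0,1\}^{K^{d+1}}$, put $\zeta^\tau=\sum_k\tau_k\zeta^{(k)}$. The supports are disjoint, so $\zeta^\tau$ has $C^r$ norm at most $Cc_1$. For small $c_1$, every $P_{\zeta^\tau}$ belongs to $\mathcal P(d,r)$.

Give $\tau$ the uniform prior. Condition on the shock path and on the $\tau_k$ of all cubes visited at dates in $\mathcal T$. At least half of the coordinates of $\tau$ remain independent fair bits.

By Lemma B.3, the panel's conditional law is within $Ce^{-T}$ of a law that does not depend on these bits. The target is bounded, so we may restrict attention to bounded estimators. The conditional Bayes risk is then at least the conditional variance of $\beta_{\zeta^\tau}(\bar\nu)$, minus $Ce^{-T}$.

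Since $K\le CT^{1/2}$, on $\mathcal E$ we have $\mathbb E_{\bar\nu}\zeta_0^{(k)}\ge cK^{-r-d-1}$. By Lemma B.2, switching $\tau_k$ from zero to one raises the target by at least $cK^{-r-d-1}$, whatever the other bits are. Bessel's inequality for the orthonormal variables $2\tau_k-1$ therefore bounds the conditional variance below by

$$
cK^{d+1}K^{-2r-2d-2}\ge cT^{-1-2r/(d+1)} .
$$

Since $P(\mathcal E)\to1$, this gives the third term. The maximum of three lower bounds is at least a third of their sum.

Each construction uses one fixed $\Phi$ and allows the estimator to see the entire shock path. Revealing $\Phi$ and $\pi_t$ therefore changes nothing. ∎

*Proof of Corollary 1.* By Lemma B.1, the union satisfies Assumption A.1 with common constants. Theorem 1 bounds its risk by $C/T$. Theorem 3 bounds the risk below by $c_dT^{-1-2r/(d+1)}$ for every fixed $d$. ∎

*Proof of Theorem 5.* For (a), take either alternative in Lemma B.4. Under $P_0$, the probability that $\mathcal E$ occurs and the interval contains both targets is at least
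$$1-2\alpha-\mathrm{TV}(P_\zeta,P_0)-o(1).$$
With $\epsilon<1-2\alpha$ in Lemma B.4(a), this probability is bounded away from zero for both alternatives. The length bound follows.

For (b), let $P_T$ be the alternative in Lemma B.4(b). Its total variation distance from $P_0$ tends to zero, which proves the statement about tests. It also shows that, under $P_T$, the interval's endpoints remain within $O_p((NT)^{-1/2})$ of $\phi_1\phi_0^h$. On $\mathcal E$, however,

$$
\sqrt{NT}\{\beta_\zeta(\bar\nu)-\phi_1\phi_0^h\}\ge T^{\epsilon/2}e^{-C\sqrt{\log T}}\to\infty .
$$

Coverage under $P_T$ therefore tends to zero. ∎

### B.5 Proofs of the lemmas

*Proof of Lemma B.1.* In (6), write $A_t=A(\pi_{t-1},\varepsilon_t)$ and $Q_{t,k}=A_t\cdots A_{t-k+1}$, with $Q_{t,0}=I$. Then
$$x_{it}=\sum_{k\ge0}Q_{t,k}(\alpha_i+u_{i,t-k}),$$
which is bounded. Let $\Sigma_\alpha$ be the sample covariance of the $\alpha_i$. For $s\le t$,

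$$
\mathbb E\Big[\frac1{N-1}\sum_i\widetilde x_{it}\widetilde x_{is}'\,\Big|\,\mathcal A\Big]
=\Big(\sum_kQ_{t,k}\Big)\Sigma_\alpha\Big(\sum_kQ_{s,k}\Big)'+\sum_kQ_{t,k+t-s}\Sigma_uQ_{s,k}' . \tag{B.2}
$$

For $s=t$ this dominates $\Sigma_u$, which gives Assumption A.1(c).

Suppose two shock paths agree on the last $k$ dates. For $j<k$, their matrices $A_{t-j}$ differ by at most $C\rho^{k-j}$. By telescoping, their products $Q_{t,l}$ differ by at most $C\rho^k$ for $l\le k$. For $l>k$, they differ by at most $2\rho^l$. The sum over $l$ is at most $Ck\rho^k\le C\rho^{k/2}$, with $C$ independent of $d$ and $r$.

Setting older innovations to zero now gives Assumption A.1(b). Formula (B.2) gives the bounds in Assumption A.2.

Next, change $(A,\Phi,H,\Sigma_\alpha,\Sigma_u)$ within the class by at most $\delta$ in the uniform norm. Along any shock path, $\pi_t$ changes by at most $\delta/(1-\rho)$, and $Q_{t,k}$ by at most $Ck\rho^{k-1}\delta$. By (B.2), $\mathbb E[W_t\mid\mathcal A]$ changes by at most $C\delta$.

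A ball in $C^r([-1,1]^D)$ has uniform-norm log covering number at most $C\delta^{-D/r}$ (Kolmogorov and Tikhomirov, 1959). The finite-dimensional parameters add only a logarithmic term. Thus $\log\mathcal N(\delta)\le C\delta^{-(d+1)/r}$.

In (7), fix the shock path. The recursion is a $\rho$-contraction in the uniform norm on causal processes with values in the cube, because taking a mean does not increase that norm. It therefore has a unique solution. Restarting it from zero $k$ dates earlier changes $x_{it}$ by at most $2\rho^k$. Changing $\Gamma$ by $\delta$ changes $x_{it}$ by at most $\delta/(1-\rho)$. The same conclusions follow with $D=3m^*+1$.

Finally, $\mathcal N(\delta)=1$ for $\delta>2L'$. For smaller $\delta$, considering $\delta\le T^{-r/D}$ and $\delta>T^{-r/D}$ separately gives
$$\delta^2\min\{1,C\delta^{-D/r}/T\}\le C(T^{-1}+T^{-2r/D}).\qquad∎$$

*Proof of Lemma B.2.* Take $2\delta_0\le\rho-\phi_0-\phi_1$, and let $\varphi(x,x')=\beta_{x\zeta+x'\zeta'}(\mu)$ on $[0,1]^2$.

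The numerator and denominator of (B.1) are series. The $k$th term of each contains between $2k$ and $2k+h+1$ factors $a_t$, each bounded by $\rho$. Both series may therefore be differentiated term by term. By stationarity:

- their derivatives in $x$ are at most $C\mathbb E_\mu\zeta_0$ in absolute value;
- their derivatives in $x'$ are at most $C\delta_0$;
- their second derivatives involving $x$ are at most $C\delta_0\mathbb E_\mu\zeta_0$.

The denominator is at least $\sigma_0^2\sigma_u^2$, and $\mathbb E_\mu\zeta_0\le\delta_0$. The quotient rule gives

$$
|\varphi(1,1)-\varphi(0,1)-\partial_x\varphi(0,0)|\le C\delta_0\,\mathbb E_\mu\zeta_0 .
$$

At $(0,0)$, the product $\varepsilon_0a_0\cdots a_h$ is independent of earlier shocks. The contributions of the derivative of $v_{-1}$ to the numerator and denominator therefore cancel. What remains is

$$
\partial_x\varphi(0,0)=\frac1{\sigma_\mu^2\,\mathbb E_\mu v_{-1}}\sum_{j=0}^h\phi_0^{h-j}\,\mathbb E_\mu[\zeta_j\,\varepsilon_0\,a_0\cdots a_{j-1}\,v_{-1}],
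$$

where now $a_t=\phi_0+\phi_1\varepsilon_t>0$.

Consider a term with $j\ge1$. If $\zeta_j$ vanishes unless $\varepsilon_0\ge0$, the integrand is nonnegative. Otherwise $\zeta_j$ does not depend on $\varepsilon_0$, and integrating over $\varepsilon_0$ gives the factor $\mathbb E_\mu[\varepsilon_0a_0]=\phi_1\sigma_\mu^2\ge0$.

The term with $j=0$ is at least $\phi_0^h\sigma_u^2\,\mathbb E_\mu\zeta_0/2$. Hence $\partial_x\varphi(0,0)\ge c\,\mathbb E_\mu\zeta_0$, and a small $\delta_0$ gives the claim. ∎

*Proof of Lemma B.3.* Condition also on the $u_{it}$ with $t\le0$. By convexity, it suffices to bound the distance under this conditioning. The two initial values $y_{i0}$ differ by at most

$$
\Delta_0=\sum_{t\le0}\rho^{|t|}|\zeta_t-\zeta_t'|,\qquad\text{where}\quad\Delta_0^2\le C\sum_{t\le0}\rho^{|t|}(\zeta_t-\zeta_t')^2 .
$$

The two densities of $y_{i1}$ are translates of one another by at most $|\zeta_1-\zeta_1'|+\Delta_0$. For $t\ge2$, given a common value $y_{i,t-1}\in[-1,1]$, the transition densities are translates by at most $|\zeta_t-\zeta_t'|$.

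The function $\sqrt{p_0}$ is Lipschitz with compact support. Translates by $x$ therefore have Hellinger affinity at least $1-Cx^2$. Integrating backward in time and multiplying over units, one minus the joint affinity is at most $C$ times the sum of the squared shifts. The first claim follows from $\mathrm{TV}^2\le2(1-\text{affinity})$. The second uses $N\rho^{C_0T}\le e^{-2T}$. ∎

*Proof of Lemma B.4.* (a) Take $\zeta=c_1(NT)^{-1/2}\chi(e_0)$, where $\chi\ge0$ is a fixed nonzero smooth function supported in $[1/2,1]$. Lemma B.3 gives $\mathrm{TV}\le Cc_1$. Lemma B.2 gives the separation on $\mathcal E$.

(b) With $\pi_t$ as in (1), put

$$
Y_t=\frac{1-\pi_t}{1-\rho}=\sum_{j\ge0}\rho^j(1-\varepsilon_{t-j}).
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. For $\eta=\rho^k$, define
$$\zeta_t=\eta^{r+1}\chi(Y_t/\eta).$$
As a function of $(\pi_{t-1},\varepsilon_t)$, it has $C^r$ norm at most $C\eta$. It is admissible once $\rho^{k-h}\le1/2$.

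*The sample misses the perturbation.* Let $q_k=\rho^{k(k+1)/2}/k!$, and let $C_1\ge1$ bound the density of $\nu$. If $\zeta_t\ne0$, then $\sum_{j<k}\rho^{j-k}(1-\varepsilon_{t-j})<1$. This places $(1-\varepsilon_{t-j})_{j<k}$ in a simplex of volume $q_k$. Hence $P(\zeta_t\ne0)\le C_1^kq_k$.

Choose the least $k$ with $C_1^kq_k\le1/(T\log T)$. Then $k\to\infty$ and $k\le C\sqrt{\log T}$. With probability at least $1-C/\log T$, we have $\zeta_t=0$ throughout $\mathcal T$. Lemma B.3 gives $\mathrm{TV}(P_\zeta,P_0)\le C/\log T$.

*The perturbation moves the response.* Minimality of $k$ and the identity $q_k=q_{k-1}\rho^k/k$ give

$$
q_k\ge\frac{e^{-Ck}}{T\log T}. \tag{B.3}
$$

Fix $k_0$ with $2\rho^{k_0}/(1-\rho)\le1/4$, and put $k'=k+k_0$. Suppose that

$$
1-\varepsilon_{t-j}\le x_j:=\frac{\min\{1,\rho^{k-j}\}}{4k'}\qquad\text{for all }0\le j<k' .
$$

Then the first $k'$ terms of $Y_t$ sum to at most $\eta/4$, and so do the remaining terms. Thus $\zeta_t=\eta^{r+1}$.

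Each $x_j$ exceeds $T^{-2/3}$ for large $T$. On $\mathcal E$, using $k!\ge(k/e)^k$,

$$
\mathbb E_{\bar\nu}\zeta_0\ge\rho^{k(r+1)}\Big(\frac c{4k'}\Big)^{k'}\rho^{k(k+1)/2}\ge e^{-Ck}q_k .
$$

Lemma B.2 and (B.3) give the stated separation.

*Membership.* For $\mathcal P(d,r)$, use the $\pi_t$ of (1) as the first aggregate coordinate and set the others to zero. For $\mathcal M(r)$, store $\pi_t$ in coordinate $m+1$ of $x_{it}$. The first coordinate of $\Gamma$ is then

$$
\{\phi_0+\phi_1e+\zeta(x_{m+1},e)\}x_1+(1-\rho)u_1 .
$$

It takes values in $[-1,1]$, and its Lipschitz constant in $x$ is at most $\phi_0+\phi_1+o(1)<\rho$. The norm and dispersion conditions of both classes hold when $L$ is large. ∎
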